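# Undecidability and Repair of Truncated Orthogonal Iteration for Sparse Eigenvector Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated Orthogonal Iteration estimates several sparse eigenvectors by multiplying, truncating and orthogonalizing until the iterates stop moving. We ask whether one can tell from the input that this loop will end. For one column and a positive definite matrix, it always does. We prove that with two columns the iteration simulates a universal Turing machine. Termination is undecidable in a fixed dimension, whether the iteration starts at the ordinary principal components or, under arbitrarily small noise, next to the true sparse eigenvectors. We then show that one extra projection per column makes the iteration converge linearly for every positive definite matrix and every start. We also give a negative answer to a question of Ma (2013) on the convergence of iterative thresholding sparse PCA.

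## 1. Introduction

In sparse principal component analysis (PCA) and related problems, one observes $A=\bar A+E$ and seeks the $m$ leading eigenvectors $P=[p_1,\dots,p_m]$ of $\bar A$, which are assumed to be sparse. For this task Liu and Aravkin [1] proposed Truncated Orthogonal Iteration (TOrth), and a variant with strictly sparse output (TOrthT). They stop when

$$\|Q_t-Q_{t-1}\|_2<10^{-12},\tag{1.1}$$

or after 200 iterations. Their main theorem bounds the distance from the iterate $Q_t$ to $P$, up to additive noise and truncation errors. It does not say whether (1.1) is ever met. This suggests our question: *what can the iteration compute, and can its termination be predicted from the input?*

For one column, TOrth is the Truncated Power Method (TPower) [2], which never decreases the Rayleigh quotient. The block methods of [4] also ascend an objective, and convergence of the iterates of a safeguarded version was recently proved in [5]. TOrth comes with no such objective. Recent obstructions for deflation [6] and restarted TPower [7] concern the quality of the output. The closest earlier work is Ma's ITSPCA [3], which thresholds instead of truncating. Ma proved statistical guarantees after a prescribed number of steps, and left open whether the algorithm always converges [3, Section 2.4].

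A second line of work concerns the dynamics of iterations. Rayleigh quotient iteration can fail on an open set of nonsymmetric matrices [8]. Piecewise affine maps can simulate Turing machines [9, 10], and their stability is undecidable [11]. We borrow the encoding of a stack by a real number from [9, 10]. We also borrow, from the theory of Hopfield networks [12], the use of graded weights to make a symmetric coupling act in one direction. Such networks spend a finite supply of energy as they compute. Our observation is that a single Gram–Schmidt step can renew that supply forever.

**Contributions.** We prove that termination and recovery are undecidable for TOrth and TOrthT with two columns, and we determine the exact logical complexity of their convergence. We give a modified iteration that converges linearly for any number of columns, with no eigengap or genericity assumption. Finally, we give two $3\times3$ examples. On the first, ITSPCA cycles for every admissible thresholding function. On a whole neighborhood of the second, TOrth converges from no start at all.

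**Notation:** $T_k(y)$ keeps $k$ entries of $y$ of largest magnitude and sets the rest to zero. $D_S$ is the coordinate projector onto an index set $S$. We write $\mathbf 1$ for the all-ones vector and $J$ for the orthogonal projector onto it, with size given by context. Unmarked norms are 2-norms, and $\|W\|_\infty$ is the largest absolute row sum. $\|\sin\Theta(P,Q)\|$ is the sine of the largest canonical angle. A sequence converges *linearly* if its distance to its limit is $O(\theta^t)$ for some $\theta<1$. Arithmetic is exact throughout.

## 2. Methodology

**Algorithm 1 (TOrth [1]).** Given a positive semidefinite $A\in\mathbb R^{p\times p}$, an orthonormal $Q_0\in\mathbb R^{p\times m}$ and cardinalities $K=[k_1,\dots,k_m]$, repeat:

1. Form $AQ_{t-1}$.
2. Apply $T_{k_j}$ to column $j$, for each $j$.
3. Obtain $Q_t$ by Gram–Schmidt, that is, by QR with positive diagonal.

TOrthT then truncates and normalizes each column once more. Here we follow the description in [1, Section 2]; the pseudocode there passes the untruncated product to QR, apparently a misprint. A step *breaks down* if the truncated columns are dependent. A *rational start* is obtained by normalizing orthogonal rational columns.

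To see what a second column adds, suppose the first has settled at $q_1$. Put $\Pi=I-q_1q_1^T$ and $\rho=\Pi Aq_1$. Because of truncation, the residual $\rho$ need not vanish. For $q\perp q_1$,

$$Aq=\Pi Aq+(\rho^Tq)\,q_1.\tag{2.1}$$

The last term helps decide which entries survive truncation, and can then be erased by Gram–Schmidt. For example, take $0<\epsilon<1/4$, $K=[1,2]$, $Q_0=[e_1,e_2]$ and the positive definite matrix

$$A=\begin{bmatrix}2&\epsilon-\epsilon^2/2&\epsilon\\ \epsilon-\epsilon^2/2&1&\epsilon\\ \epsilon&\epsilon&2\epsilon^2\end{bmatrix}.$$

The first column stays at $e_1$, and the second moves to a multiple of $e_2+\epsilon e_3$. At the next step coordinate 1 displaces coordinate 3 and is erased, so the second column returns to $e_2$. In the next section we attach a memory to a cycle of this kind.

## 3. Analysis

### 3.1. Preliminaries

A *stack machine* has a finite state set $\mathcal S$, a halting state $h$, and two stacks of symbols $\pm1$. In a state $s\ne h$ it reads the top symbol $b$ of a prescribed stack $i(s)$ and executes the *instruction* $j=(s,b)$. This either pops that symbol or pushes a prescribed symbol onto a prescribed stack, and then enters a prescribed state. We also count $h$ as an instruction.

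Two stacks can simulate a tape [13]. We fix a universal stack machine: from a Turing machine $w$ one can compute an initial configuration from which it halts exactly when $w$ does. Using bottom markers, we arrange that it never reads an empty stack.

A stack $\omega_1\cdots\omega_L$, written top first, has *value* $\xi=\sum_i\omega_i3^{-i}$. Then $|\xi|<1/2$, and $\omega_1\xi>1/6$ if $L\geq1$. Pushing $b$ maps $\xi$ to $(\xi+b)/3$, and popping $b$ maps it to $3\xi-b$.

Let $k=2(|\mathcal S|+2)$. A *code* of a configuration in state $s$ is a vector

$$y=(x,-x)\in\mathbb R^k,\qquad x=(e_s,\xi_1,\xi_2),$$

where each $\xi_i$ is within $1/12$ of the value of stack $i$. The code is *exact* if both errors vanish. Every code satisfies $y\perp\mathbf 1$ and $\|y\|_\infty=1$.

For an arbitrary $y=(y',y'')\in\mathbb R^k$, let $x_s(y)$ and $\xi_i(y)$ denote the coordinates of $(y'-y'')/2$. Define vectors $f_j$ by

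$$f_{(s,b)}^Ty=20x_s(y)+6b\,\xi_{i(s)}(y),\qquad f_h^Ty=20x_h(y).$$

If $y$ is a code whose current instruction is $j$, then

$$20\le f_j^Ty\le 23.5,\qquad f_j^Ty\ge|f_{j'}^Ty|+1\quad\text{for all } j'\ne j.\tag{3.1}$$

Indeed, for $j=(s,b)$ we have $1/12\le b\,\xi_{i(s)}\le7/12$, and instructions of other states score at most $3.5$ in magnitude.

For $j=(s,b)$ with next state $s'$, define a matrix $M_j$ by $M_jy=(x',-x')$, where $x'=(x_s(y)e_{s'},\xi_1',\xi_2')$. Here $\xi_i'$ equals

- $3\xi_i(y)-b\,x_s(y)$ if $j$ pops stack $i$,
- $(\xi_i(y)+b'x_s(y))/3$ if $j$ pushes $b'$ onto stack $i$,
- $\xi_i(y)$ otherwise.

The matrix of the current instruction maps each exact code to the next one. Moreover,

$$Jf_j=0,\qquad JM_j=M_jJ=0.\tag{3.2}$$

Finally, $\Pi^0_3$ is the class of sets definable by $\forall\exists\forall$ followed by a decidable predicate. A $\Pi^0_3$-complete set is undecidable even with an oracle for the halting problem. We use the following complete problem [14, Section IV.3]: given a program enumerating $V\subseteq\mathbb N^2$, are all the sections $\{n:(i,n)\in V\}$ finite?

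### 3.2. Convergence Analysis

Our main result is the following.

**Theorem 3.1.** *Let $m=2$. The statements below hold for both TOrth and TOrthT. In each, $p$ and $k$ are absolute constants, and the input matrix is rational and positive definite.*

*(a) (Start at the PCA solution.) Let $K=[k,k]$. From a Turing machine $w$ one can compute a matrix $A_w$ with the following property, for every $Q_0$ in some neighborhood of the matrix of its two leading eigenvectors. If $w$ halts, then $Q_t$ converges. Otherwise $\|Q_t-Q_{t-1}\|\ge1/2$ for all $t\ge1$.*

*(b) (Small noise, start next to the truth.) Let $K=[k,2k]$. There is a matrix $\bar A$ whose nonzero eigenvalues are $3,1,\frac12$, with disjointly supported $k$-sparse eigenvectors, such that for each rational $0<\epsilon\le1/10$ some $A=\bar A+E$ with $\|E\|=O(\epsilon)$ has the following property. From $w$ one can compute a rational start $Q_0$, as close to $P$ as desired, such that $Q_t$ converges if $w$ halts, and otherwise $\|Q_t-Q_{t-1}\|\ge\epsilon/2$ for all $t\ge1$.*

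*(c) (Recovery.) There are $\bar A$ and $A$ as in (b), but with eigenvalues $3,2,1$, and a rational start computable from $w$, such that $\lim_t\|\sin\Theta(P,Q_t)\|\le\epsilon$ if $w$ halts, and otherwise $\|\sin\Theta(P,Q_t)\|=1$ for all $t$.*

*(d) (Exact complexity.) Let $K=[k,2k]$ and break ties by lowest index. For one fixed matrix $A$, the set of rational starts from which $Q_t$ converges is $\Pi^0_3$-complete.*

**Remark 3.2.** By (a), no algorithm decides from $A$ whether (1.1) is ever met from the PCA solution. By (b), there is no computable bound, in terms of $A$ and $Q_0$, on the length of the runs that do meet it. None of this contradicts the error bound of [1], which allows the iterates to keep moving within its additive error.

The proof uses one block matrix $W$. Lemma 3.3 shows that it is positive definite, and Lemma 3.4 describes which entries survive truncation.

Split the coordinates into *registers*: an anchor $a$, a relay $r$, and one register for each instruction $j$, all of length $k$, together with a loader $l$ of length $2k$. Write $[x]_R$ for the vector equal to $x$ on register $R$ and zero elsewhere, and $u_R$ for the normalization of $[\mathbf 1]_R$. Fix $y_{\rm in}\perp\mathbf 1$ with $\|y_{\rm in}\|_\infty\le1$, and a large integer $N$. The symmetric matrix $W$ has blocks

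$$
\begin{aligned}
W_{aa}&=NI+N^{11}J, & W_{ja}&=I-J+N^2\mathbf 1f_j^T,\\
W_{jj}&=NI+N^{4}J, & W_{rj}&=M_j+N^5J\quad(j\ne h),\\
W_{rr}&=NI+N^{7}J, & W_{ar}&=I-J+N^8J,\\
W_{ll}&=NI+N^{8}J, & W_{al}&=(N^9\mathbf 1+y_{\rm in})\mathbf 1^T.
\end{aligned}
$$

All blocks other than these and their transposes vanish. The required size of $N$ depends on the stack machine but not on $y_{\rm in}$.

**Lemma 3.3.** *For large $N$, the matrix $W$ is positive definite.*

*Proof.* Let $D$ be the block diagonal part of $W$. We have

$$(NI+N^eJ)^{-1/2}=N^{-1/2}(I-J)+(N+N^e)^{-1/2}J.$$

Consider $D^{-1/2}(W-D)D^{-1/2}$. By (3.2), the terms containing $I-J$, $M_j$ or $y_{\rm in}$ contribute $O(1/N)$. The other terms of the four off-diagonal blocks have orders

$$N^{2-2-1/2},\qquad N^{5-7/2-2},\qquad N^{8-11/2-7/2},\qquad N^{9-11/2-4}.$$

Hence $D^{-1/2}WD^{-1/2}=I+O(N^{-1/2})$. ∎

A register *wins* in a vector if each of its entries exceeds the magnitude of every entry outside it. A *packet* is a vector $c\mathbf 1+x\in\mathbb R^k$ with $c>0$, $x\perp\mathbf 1$ and $\|x\|_\infty\le c$. We call $c$ its *level* and $x$ its *payload*.

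**Lemma 3.4.** *Let $N$ be large. Let $y$ be a code with current instruction $j$, let $c\mathbf 1+x$ be a packet, and let $g\in\mathbb R^{2k}$ be nonnegative and nonzero. The table gives the winner of $Wz$ and its contents, which always form a packet. In row 2 the winning margin is at least 1.*

| Row | $z$ | Winner | Contents of the winner |
|---|---|---|---|
| 1 | $[\mathbf 1]_a$ | $a$ | $(N+N^{11})\mathbf 1$ |
| 2 | $[y]_a$ | $j$ | $N^2(f_j^Ty)\mathbf 1+y$ |
| 3 | $[c\mathbf 1+x]_j$, $j\ne h$ | $r$ | $N^5c\mathbf 1+M_jx$ |
| 4 | $[c\mathbf 1+x]_r$ | $a$ | $N^8c\mathbf 1+x$ |
| 5 | $[c\mathbf 1+x]_h$ | $h$ | $(N+N^4)c\mathbf 1+Nx$ |
| 6 | $[g]_l$ | $a$ | $(\mathbf 1^Tg)(N^9\mathbf 1+y_{\rm in})$ |

*Proof.* The last column follows from the definition of $W$ and (3.2). In row 2, (3.1) shows that register $j$ beats every other instruction register by at least $N^2-2$, and the entries in $a$, $r$ and $l$ are $O(N)$. In rows 1, 3, 4, 5 and 6, the entries outside the stated winner are respectively $O(N^9)$, $O(N^4c)$, $O(N^7c)$, $O(N^2c)$ and $O(N^8\,\mathbf 1^Tg)$. ∎

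Row 1 holds the first column at $u_a$. Rows 2, 3 and 4 carry the second column from the anchor, through the current instruction and the relay, back to the anchor. There Gram–Schmidt erases the level and leaves $[M_jy]_a$. So three iterations execute one instruction. We now adapt this cycle to the four settings of the theorem.

*Proof of Theorem 3.1.* In every run constructed below, column $j$ of $Q_t$ is $k_j$-sparse for $t\geq1$. The extra truncation of TOrthT therefore does nothing, and it suffices to treat TOrth.

**Part (a).** Let $y_{\rm in}$ be the exact code of the initial configuration, and let $L_0$ be the length of its longer stack. Put

$$A_w=W+\lambda u_au_a^T,\qquad\lambda=\lambda_03^{L_0},$$

where $\lambda_0$ is a large integer chosen after $N$. Below, $C$ denotes constants independent of $w$, $\lambda$ and $t$. The iteration commutes with changes of column signs, so we may choose the signs of the eigenvectors.

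*The first step.* The leading eigenvector of $A_w$ is within $C/\lambda$ of $u_a$. Compressing $A_w$ to its orthogonal complement therefore gives, up to an error $C/\lambda$, the compression of $W$ to $u_a^\perp$. The latter equals $N^8u_lu_l^T+O(N^7)$. Hence the second eigenvector of $A_w$ is $u_l+O(1/N)$.

It follows that, for $Q_0$ near these two eigenvectors, the first truncation keeps $k$ positive loader entries in the second column. It drops the other $k$ loader entries, which gives $\|Q_1-Q_0\|\ge1/2$.

In the first column the term $\lambda u_au_a^T$ dominates. For $t\ge1$ that column is a multiple of $[\mathbf 1+g_t]_a$, where $g_t\perp\mathbf 1$, $\|g_1\|\le C/\lambda$ and $g_{t+1}=Ng_t/(\lambda+N+N^{11})$. Thus

$$\|g_t\|\le(C/\lambda)^t.\tag{3.3}$$

*The simulation.* We claim that if the machine runs for at least $n$ steps, then at time $t=3n+2$ the truncated second column is a positive multiple of $[c\mathbf 1+y_n]_a$. Here $y_n$ is a code of the $n$th configuration and $0<c\le25N^{15}$. Row 6 gives the case $n=0$.

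Assume the claim up to $n$. By (3.3), Gram–Schmidt turns this vector into $[y_n+\zeta_n]_a$ with

$$\|\zeta_n\|\le C(C/\lambda)^{3n+2}.$$

In particular $\|A_w[\zeta_n]_a\|\le C/\lambda$. By the margin in row 2, the current instruction $j$ still wins. Its packet has level at most $24N^2$ and payload $y_n+(I-J)\zeta_n$.

Suppose $j=(s,b)\ne h$. Rows 3 and 4 deliver to the anchor a packet with level at most $24N^{15}$ and payload $M_j(y_n+\zeta_n)$. Divide this packet by $x_s(y_n+\zeta_n)=1+O(\|\zeta_n\|)$, and call the resulting payload $y_{n+1}$. By the definition of $M_j$, its state coordinates are exactly those of the next state. Its stack coordinates result from perturbing those of $y_n$ by at most $C\|\zeta_n\|$ and then applying instruction $j$.

It remains to bound the accumulated error. For a stack of length $L$, let $d$ be the difference between its coordinate and its true value. Pushing and popping both leave $3^Ld$ unchanged, and after $i$ steps $L\le L_0+i$. Therefore

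$$|d|\le3^L|d|\le\sum_{i\ge0}3^{L_0+i}\,C(C/\lambda)^{3i+2}\le\frac1{12}$$

when $\lambda_0$ is large. So $y_{n+1}$ is a code, and the claim follows.

If the machine halts, the second column enters register $h$. By row 5 it stays there and tends to $u_h$, while the first column tends to $u_a$. Otherwise, for $t\ge2$, the second columns of $Q_{t-1}$ and $Q_t$ lie in different registers and are at distance $\sqrt2$.

**Parts (b) and (c).** Take $y_{\rm in}=0$. Add a register $o$ of length $k$, and extend $W$ by the single diagonal block $W_{oo}=I-J$. Let $v$ equal $1$ on $o$ and $\epsilon$ elsewhere. Put $\nu=\epsilon/(4\|W\|_\infty)$ and

$$\bar A=3u_au_a^T+\sigma u_hu_h^T+u_ou_o^T,\qquad A=3u_au_a^T+\sigma u_hu_h^T+\tfrac1kvv^T+\nu W.$$

We take $\sigma=1/2$ in (b), so that $P=[u_a,u_o]$, and $\sigma=2$ in (c), so that $P=[u_a,u_h]$. In both cases $\|E\|=O(\epsilon)$. The kernel of the extended $W$ is spanned by $u_o$, and $v^Tu_o\ne0$, so $A$ is positive definite.

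Start from the columns $[\mathbf 1]_a$ and $[\mathbf 1]_o+[\alpha y_0]_a$, where $y_0$ is the exact initial code and $0<\alpha\le\epsilon$ is any rational. The vector $A[\mathbf 1]_a$ is constant and at least 3 on the anchor, and at most $2\epsilon$ in magnitude elsewhere. So the first column stays at $u_a$.

We show by induction that the second column is a positive multiple of $[\mathbf 1]_o+z$. Here $z$ is either a packet of level $c$ as in rows 3–5, or $[\alpha'y]_a$ with $y$ an exact code and $0<\alpha'\le 1$. In the latter case put $c=0$. Then

$$A([\mathbf 1]_o+z)=(1+\epsilon c)v+\nu Wz,$$

with an additional term $\sigma c[\mathbf 1]_h$ when $z$ lies in $h$.

Call an entry *losing* if it lies neither in $o$ nor in the winner of $Wz$. Since $v$ is a positive constant outside $o$, that winner still beats every losing entry. So does $o$, because losing entries have magnitude at most

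$$\epsilon(1+\epsilon c)+\tfrac\epsilon4\max(2c,1)<1+\epsilon c.$$

Truncation therefore keeps exactly $o$ and the winner. After division by $1+\epsilon c$, the winner holds a packet of level at least $\epsilon$, whose payload is a positive multiple of the one in Lemma 3.4. Before $h$ is reached, the bound $\|z\|_\infty\le2\epsilon$ is preserved, since the new entries are at most $\epsilon+\epsilon^2/2$. In the anchor, Gram–Schmidt erases the level. This completes the induction and shows that the machine is simulated exactly.

Suppose the machine never halts. Consecutive vectors $z$ have disjoint supports, and at least one of any two has level at least $\epsilon$. Hence $\|Q_t-Q_{t-1}\|\ge\epsilon/\sqrt{1+\epsilon^2}\geq\epsilon/2$. Also $Q_t^Tu_h=0$, so $\|\sin\Theta(P,Q_t)\|=1$ in (c).

Suppose it halts. From then on the second column follows the power method for the principal submatrix on $o\cup h$. On the span of $u_o$ and $u_h$, this submatrix acts as

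$$\begin{bmatrix}1&\epsilon\\ \epsilon&\sigma+\epsilon^2+\nu(N+N^4)\end{bmatrix},$$

and its other eigenvalues, $\nu$ and $\nu N$, are less than 1. The iterate has positive components along $u_o$ and $u_h$, so it converges to the Perron vector $(x_1,x_2)$ of this matrix. In (c) the Perron eigenvalue $\mu$ is at least 2. The equation $(\mu-1)x_1=\epsilon x_2$ then gives $x_1\le\epsilon x_2$, as required.

**Part (d).** The iterates are normalizations of computable rational vectors. Absence of breakdown together with the Cauchy criterion is therefore a $\Pi_3^0$ condition.

For hardness, attach an increment $\delta_j\in\{-1,0,1\}$ to each instruction, and let $H_n$ be the sum of the first $n$ increments executed. Use a machine that, given a program for $V\subseteq\mathbb N^2$, enumerates $V\cup\{(i,i):i\in\mathbb N\}$ without repetition. On finding a pair with first coordinate $i$, it moves $H$ monotonically to $i$. This machine never halts and keeps $H_n\ge0$. Moreover, $H_n\to\infty$ exactly when all sections of $V$ are finite.

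Build the original matrix $W$ for this machine, with $y_{\rm in}=0$ and with $2^{-\delta_j}M_j$ in place of $M_j$. Lemmas 3.3 and 3.4 are unaffected. Let $A=W\oplus I_k$, with the new register again called $o$. Start as in (b), with $\alpha=\|W\|_\infty^{-4}$.

By Lemma 3.4 and induction, the first column stays at $u_a$, and the second is a multiple of $[\mathbf 1]_o+z_t$, where

$$z_{3n}=[\alpha2^{-H_n}y_n]_a$$

and $y_n$ is the $n$th exact code. Indeed, during the next three steps all entries outside $o$ have magnitude at most $\|W\|_\infty^3\,\alpha2^{-H_n}<1$, so truncation keeps $o$ and the winner. The vectors $z_t$ are bounded, and consecutive ones have disjoint supports. Thus $Q_t$ converges exactly when $z_t\to0$, that is, when $H_n\to\infty$. ∎

## 4. Truncated Orthogonal Iteration with Pre-orthogonalization

The simulation depends on the last term of (2.1) reaching the truncation step. We therefore remove that term first.

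**Algorithm 2 (OrthTOrth).** At iteration $t$, for $j=1,\dots,m$:

1. Let $\Pi_j^{(t)}=I-\sum_{i<j}q_i^{(t)}q_i^{(t)T}$.
2. Compute $y=\Pi_j^{(t)}Aq_j^{(t-1)}$.
3. Let $q_j^{(t)}$ be the normalization of $\Pi_j^{(t)}T_{k_j}(y)$.

Since $y^T\Pi_j^{(t)}T_{k_j}(y)=\|T_{k_j}(y)\|^2$, step 3 is defined whenever $y\ne0$. If $y=0$, choose any unit vector in the range of $\Pi_j^{(t)}$.

The only change from TOrth is the projection in step 2. It costs $O(pm^2)$ per iteration, the same order as the QR step. Without truncation, Algorithm 2 is ordinary orthogonal iteration. It can also be viewed as projection deflation [15, 2] with all columns updated in the same sweep. A singular $A$ can be made definite by adding a multiple of $I$, which leaves its eigenvectors unchanged.

**Theorem 4.1.** *Let $A$ be positive definite.*

*(a) For all $m$, $K$ and $Q_0$, and however ties are broken, the iterates of Algorithm 2 converge linearly to a limit $Q_\infty$.*

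*(b) Suppose $A=\bar A+E$, where $\bar A$ is positive semidefinite with eigenvalues $\lambda_1>\dots>\lambda_m>\lambda_{m+1}$ and $\|p_j\|_0\le k_j$. There are $\delta,C>0$, depending on $\bar A$, such that $\|E\|+\|Q_0-P\|\le\delta$ implies $\|Q_\infty-P\|\le C\|E\|$.*

Part (b) is proved in the Appendix. Part (a) rests on the next lemma. Its proof combines the convexity argument of [4] with the familiar scheme of sufficient ascent and a Łojasiewicz inequality [16], and allows for errors from the earlier columns.

**Lemma 4.2.** *Let $A$ be positive definite and $0<\theta<1$. Let $\Pi$ and $\Pi_t=\Pi+O(\theta^t)$ be orthogonal projectors. Let $q_t$ be a unit vector in the range of $\Pi_t$, and let $y_t=\Pi Aq_{t-1}+O(\theta^t)$. If $q_t$ is the normalization of $\Pi_tT_k(y_t)$ whenever that vector is nonzero, then $q_t$ converges linearly.*

*Proof.* Throughout, $t$ is large. Put $G=(\Pi A\Pi)^{1/2}$, which is invertible on the range of $\Pi$. Since $q_t=\Pi q_t+O(\theta^t)$, the numbers $\alpha_t=\|Gq_t\|$ are bounded above and away from zero. With $v_t=Gq_t/\alpha_t$, we have $y_{t+1}=\alpha_tGv_t+O(\theta^t)$.

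For $|S|=k$ let $B_S=GD_SG$, and put

$$\phi(v)=\max_Sv^TB_Sv=\|T_k(Gv)\|^2.$$

On unit vectors in the range of $\Pi$, the function $\phi$ is Lipschitz and at least $2c$, where $c=k\lambda_{\min}(A)/(2p)$. Let $B_t$ correspond to the set kept in $y_{t+1}$, and let $\mu_t=v_t^TB_tv_t$. Then

$$\mu_t=\phi(v_t)+O(\theta^t)\ge c,\qquad G\,\Pi_{t+1}T_k(y_{t+1})=\alpha_tB_tv_t+O(\theta^t)\ne0.$$

Hence $v_{t+1}=\hat v_t+O(\theta^t)$, where $\hat v_t=B_tv_t/\|B_tv_t\|$. Put $d_t=\|\hat v_t-v_t\|$. Since $B_t$ is positive semidefinite,

$$\phi(\hat v_t)\ge\hat v_t^TB_t\hat v_t\ge\mu_t+2(\hat v_t-v_t)^TB_tv_t=\mu_t+\|B_tv_t\|\,d_t^2.$$

It follows that

$$\mu_{t+1}\ge\mu_t+c\,d_t^2-O(\theta^t).\tag{4.1}$$

So the bounded sequence $\mu_t$ has a limit $\mu$, and $\Delta_t=\mu-\mu_t$ satisfies $\Delta_t\ge-O(\theta^t)$.

There are finitely many matrices $B_S$. Choose $\Gamma>0$ such that none has an eigenvalue $\lambda$ with $0<|\lambda-\mu|<\Gamma$. Then every eigenvalue satisfies $\Gamma|\lambda-\mu|\le(\lambda-\mu)^2$. Expanding $v_t$ in eigenvectors of $B_t$ gives

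$$\Gamma|\Delta_t|\le\|(B_t-\mu I)v_t\|^2=\|(B_t-\mu_tI)v_t\|^2+\Delta_t^2\le\|A\|^2d_t^2+\Delta_t^2.$$

The last step holds because $\|B_tv_t-sv_t\|$ is smallest at $s=\mu_t$, and equals $\|B_tv_t\|d_t$ at $s=\|B_tv_t\|$.

As $\Delta_t\to0$, we obtain $c\,d_t^2\ge c'|\Delta_t|$ for some $c'\in(0,1)$. Now (4.1) yields $\Delta_{t+1}\le(1-c')\Delta_t+O(\theta^t)$. Together with the lower bound on $\Delta_t$, this shows that $\Delta_t$ decays geometrically. By (4.1) so does $d_t$, and hence $v_t$ converges linearly. Finally, $q_t=G^+v_t/\|G^+v_t\|+O(\theta^t)$, where $G^+$ is the pseudoinverse. ∎

*Proof of Theorem 4.1(a).* Use induction on $j$. If the first $j-1$ columns converge linearly, then so does $\Pi_j^{(t)}$, and Lemma 4.2 applies to column $j$. ∎

## 5. Relations to Existing Algorithms

For $m=1$, Algorithm 2 is TPower, which therefore always converges on positive definite matrices. So two columns is the least number for which Theorem 3.1 can hold.

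More generally, suppose the first $j-1$ columns of TOrth converge linearly to a basis of an invariant subspace of $A$. Let $\Pi$ project onto its complement. Then $Aq_j^{(t-1)}=\Pi Aq_j^{(t-1)}+O(\theta^t)$, and Lemma 4.2 shows that column $j$ also converges linearly. The residual $\rho$ in (2.1) is thus necessary for nonconvergence.

ITSPCA [3] replaces truncation in column $j$ by an entrywise map $\eta(\cdot,\gamma_j)$. The function $\eta$ is *admissible* if

$$|\eta(x,\gamma)-x|\le\gamma,\qquad\eta(x,\gamma)=0\ \text{ for }|x|<\gamma.$$

Hard, soft and SCAD thresholding are all admissible. The algorithm is initialized by *diagonal thresholding*, which takes the leading eigenvectors of the principal submatrix whose diagonal entries reach a cutoff. The following example answers Ma's question.

**Proposition 5.1.** *Let*

$$A=\begin{bmatrix}27&13&11\\13&27&-4\\11&-4&9\end{bmatrix},\qquad 5\le\gamma_1\le28,\qquad\gamma_2=10,$$

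*and initialize by diagonal thresholding with any cutoff in $(9,27]$. The matrix $A$ is positive definite. For every admissible $\eta$, ITSPCA with $m=2$ has period two, and $\|\sin\Theta(Q_t,Q_{t-1})\|=1$ for all $t\geq1$.*

*Proof.* The leading principal minors are $27$, $560$ and $197$. The initial columns are $u_\pm=(1,\pm1,0)^T/\sqrt2$, with $u_+$ first. We have

$$Au_+=\tfrac1{\sqrt2}(40,40,7)^T,\qquad Au_-=\tfrac1{\sqrt2}(14,-14,15)^T,\qquad Ae_3=(11,-4,9)^T.$$

Admissibility gives $\eta(x,\gamma)>0$ for $x>\gamma$, and $14<10\sqrt2<15$. So thresholding sends these three vectors to positive multiples of $u_+$, $e_3$ and $e_1$. Orthogonalizing $e_1$ against $u_+$ gives $u_-$. Hence $Q_t$ alternates between $[u_+,u_-]$ and $[u_+,e_3]$. ∎

The allowed thresholds include the ratio $\gamma_1/\gamma_2=\sqrt{40/14}$ prescribed in [3, (3.3)].

## 6. A Robust Example

The matrices of Theorem 3.1 are specially structured, and Proposition 5.1 concerns one start. Our last example shows that neither perturbing the matrix nor changing the start need help. Let

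$$A_0=\begin{bmatrix}1001&999&16\\999&1001&13\\16&13&3\end{bmatrix},\qquad K=[2,2].$$

The leading principal minors are $1001$, $4000$ and $2159$, so $A_0$ is positive definite.

**Proposition 6.1.** *There is $c>0$ with the following property. For every symmetric $A$ with $\|A-A_0\|\le c$ and every orthonormal $Q\in\mathbb R^{3\times2}$, a step of TOrth from $Q$ either breaks down or produces $Q'$ with $\|Q'-Q\|\ge c$. This holds for all choices of ties and column signs.*

*Proof.* Suppose not. Take a sequence of counterexamples with $c\to0$, and pass to a convergent subsequence on which the kept sets $S_1,S_2$ are constant. The limit $[q_1,q_2]$ is orthonormal, and $S_i$ is a valid kept set for $A_0q_i$. The vector $D_{S_1}A_0q_1$ is a nonzero multiple of $q_1$, and $D_{S_2}A_0q_2$ lies in the span of $q_1$ and $q_2$. If $S_1=S_2$, then $q_2$ is supported on that set.

Suppose $S_1=\{i,3\}$, and let $i'$ be the dropped index. Since $(A_0e_i)_3\ne0$, we may scale $q_1$ to $se_i+e_3$. Then $y=A_0q_1$ satisfies $y_i=sy_3$. From

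$$999|s|-16\le|y_{i'}|\le|y_3|\le16|s|+3$$

we get $|s|<0.02$, and so $|y_{i'}|\le|y_i|<0.07$. This contradicts $y_1-y_2=3\pm2s$.

Hence $S_1=\{1,2\}$, and $q_1$ is parallel to $(1,\pm1,0)^T$. The set $\{1,2\}$ is not valid for $A_0(1,-1,0)^T=(2,-2,3)^T$. This forces $q_1\parallel(1,1,0)^T$, and it also rules out $S_2=\{1,2\}$. Write $q_2=(s,-s,z)^T$, so that

$$y=A_0q_2=(2s+16z,\ -2s+13z,\ 3s+3z)^T.$$

If $S_2=\{2,3\}$, the span condition reads $2sy_3=-zy_2$. This is $6s^2+4sz+13z^2=0$, which has no nonzero real solution.

If $S_2=\{1,3\}$, it reads $2sy_3=zy_1$, that is, $(3s-4z)(s+2z)=0$. Then $y$ is parallel to $(56,31,21)^T$ or $(12,17,-3)^T$. In both cases the third entry is strictly the smallest in magnitude, so $S_2$ is not valid. ∎

## 7. Conclusions

We have shown that adding a second column turns the Truncated Power Method from an always convergent iteration into a universal computer. The cause is the component along earlier columns, which influences truncation before it is removed. Removing it beforehand restores linear convergence for every positive definite input, at the cost of one more orthogonalization.

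Our negative results concern the worst case, and undecidability requires exact arithmetic. Several questions remain open. We do not know whether Theorem 3.1 holds for well-conditioned matrices, for the halving warm start of [1], or when QR is replaced by the polar factor. The rate in Theorem 4.1(a) depends on the run, and a useful uniform bound on the stopping time would be valuable.

## Appendix

*Proof of Theorem 4.1(b).* Fix $j$, and put $\bar\Pi=I-\sum_{i<j}p_ip_i^T$ and $\beta_t=\|E\|+\|\Pi_j^{(t)}-\bar\Pi\|$. Let $\tau_t$ be the tangent of the angle between $q_j^{(t)}$ and $p_j$. Suppose $\tau_{t-1}$ and $\beta_t$ are small, and scale $q_j^{(t-1)}$ to $p_j+z$ with $z\perp p_j$. Step 2 of Algorithm 2 gives

$$y=\lambda_jp_j+z'+O(\beta_t),\qquad z'=\bar\Pi\bar Az\perp p_j,\qquad\|z'\|\le\lambda_{j+1}\tau_{t-1}.$$

Since $y$ is close to $\lambda_jp_j$ and $\|p_j\|_0\le k_j$, the kept set $S$ contains the support of $p_j$. The projectors $D_S$ and $\bar\Pi$ then fix $p_j$, and they map $p_j^\perp$ into itself without increasing norms. Therefore

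$$\tau_t\le\frac{\lambda_{j+1}}{\lambda_j}\,\tau_{t-1}+O(\beta_t),$$

and $p_j^Tq_j^{(t)}$ remains positive. For $j=1$ we have $\beta_t=\|E\|$. In general, $\beta_t$ is at most $\|E\|$ plus the sum of the tangents for the earlier columns. By induction on $j$, and on $t$ within each $j$, all these quantities stay $O(\delta)$ and have upper limit $O(\|E\|)$. ∎
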